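\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bq}{\bm{q}}
\newcommand{\tz}{\widetilde{\bm{z}}}
\newcommand{\hy}{\widehat{\bm{y}}}
\newcommand{\brh}{\bm{\varrho}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\Rpos}{\mathbb{R}^{N}_{>0}}
\newcommand{\dT}{d_{\mathrm{T}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\huge An Elementary Convergence Proof for Proximal Density Propagation}
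\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caluya and Halder propagate the state density of a stochastic system by solving a fixed point equation on the positive orthant at each time step. Their main theorem states that the fixed point map is strictly contractive in the Thompson metric and has a unique fixed point. We derive this theorem from one entrywise inequality for the whole map. The inequality gives the contraction with its exact constant. It also gives a bounded decreasing sequence of iterates, whose limit is the fixed point. The proof uses no fixed point theorem, no Lipschitz lemma for the factors of the map, and no Perron--Frobenius theory. It also avoids an invalid factorization in the original proof. A separate identity shows, without appeal to strong duality, that the fixed point yields the proximal update.
\end{abstract}

\section{Introduction}\label{SecIntro}
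Let the state $\bx(t)\in\mathbb{R}^{n}$ obey the It\^{o} stochastic differential equation
\begin{equation*}
\mathrm{d}\bx=-\nabla\psi(\bx)\,\mathrm{d}t+\sqrt{2\beta^{-1}}\,\mathrm{d}\bm{w},\qquad \bx(0)\sim\rho_{0},
\end{equation*}
where $\psi$ is a potential, $\beta>0$, and $\bm{w}$ is a standard Wiener process. Its probability density function (PDF) satisfies the Fokker--Planck--Kolmogorov equation
\begin{equation}
\frac{\partial\rho}{\partial t}=\nabla\cdot(\rho\nabla\psi)+\beta^{-1}\Delta\rho.
\label{FPK}
\end{equation}
Jordan, Kinderlehrer and Otto \cite{JKO} obtained (\ref{FPK}) as the small time-step limit of a proximal recursion in the Wasserstein metric. With entropic regularization, each step of that recursion becomes a matrix scaling problem \cite{Peyre2015}. Caluya and Halder \cite{CH}, following the dual approach of \cite{KR}, solve this problem on a moving cloud of $N$ weighted points. Their algorithm iterates the map
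\begin{equation}
\bth(\bz):=\Big(\bxi\oslash\big(\bG^{\top}(\brh_{k-1}\oslash(\bG\bz))\big)\Big)^{r},\qquad \bz\in\Rpos.
\label{theta}
\end{equation}
Here $\brh_{k-1}$ is the current probability vector, the matrix $\bG$ and the vector $\bxi$ have positive entries, $0<r<1$, and $\oslash$ is entrywise division. Their main result \cite[Theorem 3]{CH} is that $\bth$ is a strict contraction in the Thompson metric and has a unique fixed point. Our aim is a simpler proof of this result.

The proof in \cite{CH} splits $\bth$ into three factors. It then invokes the Perron--Frobenius theorem, a Lipschitz bound for homogeneous maps on cones, Thompson's completeness theorem \cite{Thompson}, and Banach's fixed point theorem. The splitting does not hold in general (see the Appendix). The simplest correct arguments known to us come from unbalanced optimal transport, and they carry over directly to (\ref{theta}). Chizat, Peyr\'{e}, Schmitzer and Vialard \cite{CPSV} bound the Lipschitz constant of each half-step in the Thompson metric. In logarithmic coordinates, the same bound follows from a lemma that the soft minimum is nonexpansive in the supremum norm; see \cite[Proposition 9]{SFVTP} and \cite[Proposition 11.12]{PeyreNotes}. Either way, one proves a Lipschitz lemma, composes the bounds for the half-steps, and obtains the fixed point from the contraction principle in a complete metric space.

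The case $N=1$ suggests a more direct route. There $\bth$ is the function $z\mapsto(\xi z)^{r}$. It is increasing, and it maps a large interval $[1/b,b]$ into itself, so its iterates starting from $b$ decrease to a fixed point. Both properties are consequences of the implication
\begin{equation*}
\bz\leq c\,\tz\quad\Longrightarrow\quad\bth(\bz)\leq c^{r}\,\bth(\tz).
\end{equation*}
This implication can be read off from (\ref{theta}) for every $N$, and it already contains the contraction estimate. Thus one line replaces the Lipschitz lemma and the composition step, and a decreasing sequence replaces completeness and the contraction principle. Even the triangle inequality for the Thompson metric is not needed.

The simplification consists in removing these intermediate results; the underlying ideas are classical. That monotonicity and homogeneity yield contraction goes back to Thompson \cite{Thompson} and, in additive form, to Blackwell \cite{Blackwell}. It is also the mechanism behind the lemmas in \cite{CPSV,SFVTP,PeyreNotes}, which lead to the same rate $r$. Monotone iteration in an invariant order interval is a standard tool in Krasnosel'skii's theory of concave operators \cite{Kras}. Fortet \cite{Fortet,EssidPavon} used a more delicate monotone scheme for the Schr\"{o}dinger system, which corresponds to $r=1$.

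Section \ref{SecFramework} recalls the proximal problem and the algorithm, and proves convergence. The main theorem is in Section \ref{SubsecConv}; its proof depends only on the formula for $\bth$ and can be read first. Section \ref{SecExt} treats extensions, and Section \ref{SecConcl} concludes.

\subsubsection{Notations}
Inequalities, powers, logarithms and exponentials of vectors and matrices are taken entrywise, as are the product $\odot$ and the quotient $\oslash$. We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, $\one$ for the vector of ones, and $\Rpos$ for the set of vectors with positive entries. We set $0\log 0:=0$.

\subsubsection{Preliminaries}
The following notion is used only in Section \ref{SubsecProx}.
\begin{definition}(\textbf{Kullback--Leibler divergence})\label{DefKL}
For vectors or matrices $\bm{u}\geq 0$ and $\bm{v}>0$ of the same size, let
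\[
\KL(\bm{u}\,\|\,\bm{v}):=\sum_{\alpha}\Big(u_{\alpha}\log\frac{u_{\alpha}}{v_{\alpha}}-u_{\alpha}+v_{\alpha}\Big),
\]
where the sum runs over all entries.
\end{definition}
For $t\geq 0$ we have $t\log t-t+1\geq 0$, with equality only at $t=1$. Hence $\KL(\bm{u}\,\|\,\bm{v})\geq 0$, with equality exactly when $\bm{u}=\bm{v}$.

\section{Framework}\label{SecFramework}
Fix a time index $k$, a step size $h>0$ and a regularization parameter $\epsilon>0$. The data for step $k$ are a probability vector $\brh_{k-1}\in\mathbb{R}^{N}$, a vector $\bpsi\in\mathbb{R}^{N}$ and a matrix $\bC\in\mathbb{R}^{N\times N}$. In \cite{CH}, $\bpsi=\bpsi_{k-1}$ lists the values of the potential on the point cloud, and $\bC=\bC_{k}$ lists the squared distances between two successive clouds. Here their entries may be any real numbers.

The discrete free energy is $F(\brh):=\langle\bpsi+\beta^{-1}\log\brh,\brh\rangle$ for $\brh\geq 0$. The proximal update \cite[eq. (27)]{CH} is $\brh_{k}:=(\bM^{\opt})^{\top}\one$, where $\bM^{\opt}$ minimizes
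\begin{equation}
J(\bM):=\tfrac{1}{2}\langle\bC,\bM\rangle+\epsilon\langle\bM,\log\bM\rangle+hF(\bM^{\top}\one)
\label{primal}
\end{equation}
over the \emph{feasible} matrices, namely those with $\bM\geq 0$ and $\bM\one=\brh_{k-1}$. For multipliers $\bla_{0},\bla_{1}\in\mathbb{R}^{N}$, put
\begin{align}
\by&:=\exp(h\bla_{0}/\epsilon), & \bz&:=\exp(h\bla_{1}/\epsilon),\label{yz}\\
\bG&:=\exp(-\bC/(2\epsilon)), & \bxi&:=\exp(-\beta\bpsi-\one).\label{Gxi}
\end{align}
The dual problem \cite[eq. (29)]{CH} is to maximize
\begin{equation}
G(\bla_{0},\bla_{1}):=\langle\bla_{0},\brh_{k-1}\rangle-F^{\star}(-\bla_{1})-\frac{\epsilon}{h}\,\by^{\top}\bG\bz,
\label{dual}
\end{equation}
where $F^{\star}(\bla):=\sup_{\brh\geq 0}\{\langle\bla,\brh\rangle-F(\brh)\}$.

\subsection{Proximal Recursions}\label{SubsecProx}
The next statement is \cite[Theorem 1]{CH}, with uniqueness made explicit. It explains where the map $\bth$ comes from, but it is not used in the proof of the main theorem. We verify it by writing the duality gap as a sum of divergences, a standard device related to Csisz\'{a}r's Pythagorean identity \cite{Csiszar}.

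\begin{thm}\label{ThmOpt}
Suppose that $\by^{\opt},\bz^{\opt}\in\Rpos$ solve
\begin{subequations}\label{system}
\begin{align}
\by\odot(\bG\bz)&=\brh_{k-1},\label{systema}\\
\bz\odot(\bG^{\top}\by)&=\bxi\odot\bz^{-\beta\epsilon/h}.\label{systemb}
\end{align}
\end{subequations}
Then the multipliers $(\bla_{0}^{\opt},\bla_{1}^{\opt})$ determined by (\ref{yz}) are the unique maximizer of (\ref{dual}). Moreover, (\ref{primal}) has a unique feasible minimizer, and
\begin{equation}
\brh_{k}=\bz^{\opt}\odot(\bG^{\top}\by^{\opt}).
\label{update}
\end{equation}
\end{thm}
\begin{proof}
For arbitrary $\bla_{0},\bla_{1}$, let $\bP:=\diag(\by)\bG\diag(\bz)$ and $\bq:=\bxi\odot\bz^{-\beta\epsilon/h}$. By (\ref{yz}) and (\ref{Gxi}),
\begin{align*}
\epsilon\log\bP(i,j)&=h\bla_{0}(i)+h\bla_{1}(j)-\tfrac{1}{2}\bC(i,j),\\
\log\bq&=-\beta(\bpsi+\bla_{1})-\one.
\end{align*}
Let $\bM$ be feasible, so that its entries sum to one, and let $\brh=\bM^{\top}\one$. Definition \ref{DefKL} gives
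\begin{align*}
\epsilon\KL(\bM\,\|\,\bP)&=\tfrac{1}{2}\langle\bC,\bM\rangle+\epsilon\langle\bM,\log\bM\rangle-\epsilon\\
&\quad-h\langle\bla_{0},\brh_{k-1}\rangle-h\langle\bla_{1},\brh\rangle+\epsilon\,\by^{\top}\bG\bz,\\
\beta^{-1}\KL(\brh\,\|\,\bq)&=F(\brh)+\langle\bla_{1},\brh\rangle+\beta^{-1}\langle\one,\bq\rangle.
\end{align*}
The second identity holds for every $\brh\geq 0$, and minimizing it over $\brh$ shows that $F^{\star}(-\bla_{1})=\beta^{-1}\langle\one,\bq\rangle$. Adding $h$ times the second identity to the first, we get
\begin{multline}
J(\bM)-hG(\bla_{0},\bla_{1})-\epsilon\\
=\epsilon\KL(\bM\,\|\,\bP)+\frac{h}{\beta}\KL(\bM^{\top}\one\,\|\,\bq)\geq 0.
\label{gap}
\end{multline}

The system (\ref{system}) says that $\bP\one=\brh_{k-1}$ and $\bP^{\top}\one=\bq$. So the matrix $\bP^{\opt}$ built from $(\by^{\opt},\bz^{\opt})$ is feasible, and the gap (\ref{gap}) vanishes at $(\bP^{\opt},\bla_{0}^{\opt},\bla_{1}^{\opt})$. Hence this matrix minimizes $J$, these multipliers maximize $G$, and (\ref{update}) holds.

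Any minimizer $\bM$ has zero gap against $(\bla_{0}^{\opt},\bla_{1}^{\opt})$, so $\bM=\bP^{\opt}$. Any maximizer has zero gap against $\bP^{\opt}$, so $\bq=(\bP^{\opt})^{\top}\one$ and $\bP=\bP^{\opt}$. The first equation determines $\bz$, and the second then determines $\by$.
\end{proof}

\subsection{Algorithm}\label{SubsecAlg}
Let $r:=1/(1+\beta\epsilon/h)\in(0,1)$. Solving (\ref{systema}) for $\by$ and (\ref{systemb}) for $\bz$ leads to the maps
\begin{equation}
\hy(\bz):=\brh_{k-1}\oslash(\bG\bz),\qquad
\bth(\bz)=\big(\bxi\oslash(\bG^{\top}\hy(\bz))\big)^{r},
\label{halfsteps}
\end{equation}
the second of which is (\ref{theta}). For $\bz\in\Rpos$, the vector $\hy(\bz)$ is nonnegative and nonzero, so $\bG^{\top}\hy(\bz)>0$. Thus $\bth$ is a continuous map of $\Rpos$ into itself, even if some entries of $\brh_{k-1}$ vanish.

Starting from any $\bz_{1}\in\Rpos$, the procedure \textsc{ProxRecur} \cite[Algorithm 1]{CH} computes
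\begin{equation}
\by_{\ell}=\hy(\bz_{\ell}),\qquad\bz_{\ell+1}=\bth(\bz_{\ell}),\qquad\ell=1,2,\ldots,
\label{iteration}
\end{equation}
and it returns $\bz_{\ell}\odot(\bG^{\top}\by_{\ell})$ when stopped. The solutions of (\ref{system}) with $\bz\in\Rpos$ are exactly the pairs $(\hy(\bz),\bz)$ with $\bth(\bz)=\bz$.

\subsection{Convergence}\label{SubsecConv}
\begin{definition}(\textbf{Thompson metric} \cite{Thompson})
For $\bz,\tz\in\Rpos$, let $\dT(\bz,\tz):=\log c$, where $c\geq 1$ is the least number such that $\bz\leq c\,\tz$ and $\tz\leq c\,\bz$. Equivalently, $\dT(\bz,\tz)=\max_{i}|\log(\bz(i)/\tz(i))|$.
\end{definition}

We now prove \cite[Theorem 3]{CH}.

\begin{thm}\label{ThmMain}
For all $\bz,\tz\in\Rpos$,
\begin{equation}
\dT\big(\bth(\bz),\bth(\tz)\big)\leq r\,\dT(\bz,\tz).
\label{contraction}
\end{equation}
Moreover, $\bth$ has exactly one fixed point $\bz^{\opt}$ in $\Rpos$.
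\end{thm}
\begin{proof}
Multiplying by $\bG$ or $\bG^{\top}$ preserves inequalities, and taking reciprocals reverses them. So (\ref{halfsteps}) gives, for every $c>0$,
\begin{equation}
\bz\leq c\,\tz\;\Longrightarrow\;\hy(\bz)\geq c^{-1}\hy(\tz)\;\Longrightarrow\;\bth(\bz)\leq c^{r}\bth(\tz).
\label{key}
\end{equation}
Taking $c=\exp\dT(\bz,\tz)$ and applying (\ref{key}) to both $(\bz,\tz)$ and $(\tz,\bz)$ proves (\ref{contraction}). Since $r<1$, there is at most one fixed point.

For existence, choose $b>1$ so large that $b^{r-1}\one\leq\bth(\one)\leq b^{1-r}\one$. If $\bz$ lies in the cube $[1/b,b]^{N}$, then $\bz\leq b\one$ and $\one\leq b\bz$, so (\ref{key}) gives
\[
b^{-1}\one\leq b^{-r}\bth(\one)\leq\bth(\bz)\leq b^{r}\bth(\one)\leq b\one.
\]
Hence the iterates starting from the corner $\bz_{1}=b\one$ stay in the cube. In particular $\bz_{2}\leq\bz_{1}$, and (\ref{key}) with $c=1$ gives $\bz_{\ell+1}\leq\bz_{\ell}$ for all $\ell$. Each entry therefore decreases to a limit that is at least $1/b$. By continuity of $\bth$, the limit vector is a fixed point.
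\end{proof}

\begin{corollary}\label{CorConv}
For every $\bz_{1}\in\Rpos$, the iterates (\ref{iteration}) satisfy
\begin{equation}
\dT(\bz_{\ell+1},\bz^{\opt})\leq r^{\ell}\,\dT(\bz_{1},\bz^{\opt}).
\label{rate}
\end{equation}
They converge to $(\by^{\opt},\bz^{\opt})$, where $\by^{\opt}:=\hy(\bz^{\opt})$, and this is the only solution of (\ref{system}) with $\bz\in\Rpos$. If $\brh_{k-1}>0$, then $\by^{\opt}>0$, and $\bz_{\ell}\odot(\bG^{\top}\by_{\ell})$ converges to the proximal update $\brh_{k}$, which is again positive.
\end{corollary}
\begin{proof}
Applying (\ref{contraction}) $\ell$ times with $\tz=\bz^{\opt}$ gives (\ref{rate}), so $\bz_{\ell}\to\bz^{\opt}$ entrywise. Then $\by_{\ell}\to\by^{\opt}$ because $\hy$ is continuous. The solution is unique because solutions of (\ref{system}) correspond to fixed points of $\bth$. The last assertion follows from (\ref{halfsteps}) and Theorem \ref{ThmOpt}.
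\end{proof}

This recovers \cite[Corollary 4]{CH}. The condition $\brh_{k-1}>0$ is implicit there, since $\by^{\opt}$ and $\brh_{k-1}$ have the same zero entries.

\begin{remark}
The constant in (\ref{contraction}) cannot be lowered for any choice of the data. Indeed $\bth(c\bz)=c^{r}\bth(\bz)$, so equality holds whenever $\tz=c\bz$. For the values $\beta=1$, $\epsilon=5\times10^{-2}$ and $h=10^{-3}$ used in \cite[Section IV]{CH}, the constant is $r=1/51$.
\end{remark}

\section{Extensions}\label{SecExt}

\subsection{Other Potentials and Costs}
Since $\bpsi$ and $\bC$ were arbitrary, the results above cover every variant of the proximal step in \cite{CH}. The semi-implicit McKean--Vlasov scheme adds to $\bpsi$ an interaction term that stays fixed during the iteration (\ref{iteration}). The example with multiplicative noise changes coordinates before the proximal step. The scheme for mixed conservative-dissipative drift uses a different $\bpsi$, a nonsymmetric $\bC$, and a positive multiple of $h$ in front of the free energy.

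\subsection{Kernels with Zero Entries}
In computations, small entries of $\bG$ may be truncated to zero. Theorem \ref{ThmMain} remains true for any $\bG\geq 0$ with $\bG\one>0$ and $\bG^{\top}\brh_{k-1}>0$. The first condition gives $\bG\bz>0$ for $\bz\in\Rpos$. The second gives $\bG^{\top}\hy(\bz)>0$, because $\hy(\bz)$ has the same support as $\brh_{k-1}$. So $\bth$ is still a continuous map of $\Rpos$ into itself, and the proof applies unchanged. If either condition fails, (\ref{halfsteps}) involves a division by zero.

\section{Conclusions}\label{SecConcl}
The convergence theorem of Caluya and Halder follows from the implication (\ref{key}) and the convergence of bounded monotone sequences of real numbers. The argument gives the exact contraction constant and allows vanishing weights and kernel entries. For positive weights and kernels, the identity (\ref{gap}) identifies the limit of the algorithm with the unique proximal update.

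\appendix[The Factorization in the Original Proof]
The proof of \cite[Theorem 3]{CH} begins by rewriting the iteration as $\bz\mapsto(\bm{\eta}\odot(\bG\bz))^{r}$, with $\bm{\eta}=\bxi\oslash(\bG^{\top}\brh_{k-1})$. This agrees with the iteration (\ref{iteration}) performed by the algorithm only if
\begin{equation}
\bG^{\top}\big(\brh_{k-1}\oslash(\bG\bz)\big)=(\bG^{\top}\brh_{k-1})\oslash(\bG\bz).
\label{false}
\end{equation}
Let both clouds consist of the same two points, at squared distance $2\epsilon\log 2$, and take
\[
\bG=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\quad
\brh_{k-1}=\begin{pmatrix}1/2\\1/2\end{pmatrix},\quad
\bz=\begin{pmatrix}2\\4\end{pmatrix}.
\]
Then $\bG\bz=(4,5)^{\top}$. The left side of (\ref{false}) is $(7/40,\,13/80)^{\top}$, while the right side is $(3/16,\,3/20)^{\top}$. So the factorized map differs from the one in the algorithm. Theorem \ref{ThmMain} concerns the map in the algorithm, and shows that the statement in \cite{CH} is nevertheless correct.

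\end{document}
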